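# Corrupted Feedback for Attaining the Exact Regret of Quantum Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multi-armed bandit (MAB) problem in which pulling an arm grants one call to a quantum reward oracle or to its inverse. Its minimax regret has been known only up to unspecified constant factors. We prove that, with $K$ arms and $T$ rounds, it equals $(\frac1\pi+o(1))(K-1)\log(T/K)$ as $T/K\to\infty$, uniformly in $K$. We also obtain the quantum counterpart of the Lai–Robbins theorem for arbitrary oracles with Bernoulli rewards, in which an elliptic integral replaces the Kullback–Leibler divergence. Our approach treats a quantum bandit as a corrupt bandit whose learner chooses a polynomial corruption function and pays for its degree. One algorithm, QE-CF, attains both constants, and an anytime variant attains the problem-dependent one.

**Keywords:** Multi-armed bandits, corrupted feedback, quantum query complexity, potential theory

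## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among $K$ arms and is compared with the best of them. For classical Bernoulli rewards, the price of learning is known exactly. An arm whose mean $\mu_a$ lies $\Delta_a$ below the best mean $\mu_1$ asymptotically costs $\Delta_a\log T/d(\mu_a,\mu_1)$, where $d$ is the Kullback–Leibler divergence (Lai and Robbins, 1985).

When rewards are generated by a simulator, the learner may be able to run it coherently, forwards and backwards. Wan et al. (2023) formalized this setting and obtained regret $O(K\log T)$ regardless of the gaps. Liu, Li and Lui (2026) showed that the minimax regret is $\Theta(K\log(1+T/K))$. Their lower bound combines the polynomial method with a Remez inequality, applied to a test of one mean against an interval of alternatives. Order bounds that account for the standard deviation of the rewards appear in arXiv:2612.32696. To our knowledge, neither the minimax constant nor an exact problem-dependent constant has been determined. The classical two-point argument cannot provide them, since two distinct unitary operations can be told apart without error in finitely many calls (Acín, 2001).

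Our starting point is the *corrupt bandit* of Gajane, Urvoy and Kaufmann (2018), introduced for the study of local privacy. There, an arm of mean $\mu_a$ emits a bit of mean $g_a(\mu_a)$, where $g_a$ is a known monotone *corruption function*. These authors showed that the cost of rejecting the arm is governed by the separation between $g_a(\mu_a)$ and $g_a(\mu_1)$, the image of the best mean under the arm's own function. With $n$ pulls, a quantum learner can produce such a bit for any polynomial $g_a:[0,1]\to[0,1]$ of degree $n$. It can therefore give each arm the function that yields the most separation per unit of degree. We solve this extremal problem asymptotically, show that its solution can be used without knowing the means, and prove that no other use of the oracles does better.

Section 2 defines the problem. Section 3 states the lower bounds, and Section 4 presents the algorithms and their guarantees. Section 5 derives the exact constants. Section 6 proves the lower bounds and outlines the remaining arguments, which are given in full in the appendices.

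## 2. The Quantum Bandit Problem

The learner knows a finite-dimensional Hilbert space, a unit vector $|0\rangle$, and a reward observable $Y$ with $0\preceq Y\preceq I$. An instance $\boldsymbol\nu$ consists of unknown unitaries $O_1,\dots,O_K$, with $K\ge2$. The mean reward of arm $a$ is
$$\mu_a=\langle0|O_a^\dagger YO_a|0\rangle .$$
The problem is *Bernoulli* if $Y$ is a projector $\Pi\notin\{0,I\}$.

The learner has a quantum memory of arbitrary finite dimension, on which it can perform any operation or measurement between rounds. In each round it selects an arm $a$ as a function of its classical record, and may apply $O_a$ or $O_a^\dagger$ once. Our lower bounds also allow controlled calls, which our algorithms do not need.

Throughout the analysis, arm 1 is an optimal arm. Writing $\Delta_a=\mu_1-\mu_a$, and $N_a(T)$ for the number of pulls of $a$ in $T$ rounds,
$$\mathrm{Regret}_T(\boldsymbol\nu)=\sum_a\Delta_a\,\mathbb E[N_a(T)].$$

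The model of Wan et al. (2023) and Liu et al. (2026) is the case $O_a|0\rangle=\sum_\omega\sqrt{P_a(\omega)}\,|\omega\rangle|y_a(\omega)\rangle$, with $Y$ reading the second register. It includes the *rotation instances*. In these, $O_a$ rotates $|00\rangle$ towards $|11\rangle$ by an angle $\theta_a\in[0,\pi/2]$ and fixes the orthogonal complement of their plane, so that $\mu_a=\sin^2\theta_a$.

**Corruption functions.** The following lemma turns a quantum bandit into a corrupt bandit.

**Lemma 1.** *Let $g$ be a real polynomial of degree at most $n$ with $g([0,1])\subseteq[0,1]$. With $n$ pulls of arm $a$, the learner can produce a Bernoulli feedback of mean $g(\mu_a)$.*

This is a form of generalized quantum signal processing (Motlagh and Wiebe, 2024), and we do not claim it as new. Xu et al. (2026, Lemma 3.2) give a version for phase queries. Appendix I contains a proof, because the exact number of pulls matters here.

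## 3. Lower Bounds on the Regret for MAB with Quantum Oracles

For $0\le x<y\le1$, define
$$D(x,y):=\int_x^y\sqrt{\frac{t-x}{(y-t)\,t\,(1-t)}}\;dt. \tag{1}$$
With $w=y-x$ and $\sigma(t)=\sqrt{t(1-t)}$, a change of variable gives
$$D(x,y)=\int_0^1\sqrt{\frac u{1-u}}\;\frac{w}{\sigma(x+wu)}\,du\;\ge\;\frac{\pi w}{2\max_{[x,y]}\sigma}\;\ge\;\pi w. \tag{2}$$
By (1), $D$ is nonincreasing in $x$, and by (2) it is nondecreasing in $y$. Dominated convergence shows that it is finite and continuous where $y<1$. We have $D(x,1)=\infty$, and Fatou's lemma shows that $D$ tends to infinity at such points. We set $1/\infty=0$.

An algorithm for a Bernoulli problem is *uniformly efficient* if $\mathrm{Regret}_T(\boldsymbol\nu)=o(T^\alpha)$ for every tuple of unitaries $\boldsymbol\nu$ and every $\alpha>0$. It is allowed to know $T$.

**Theorem 1.** *On every Bernoulli instance, a uniformly efficient algorithm satisfies*
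$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{D(\mu_a,\mu_1)}.$$

From now on, $L:=\log(T/K)$, and $C$ and $L_0$ denote sufficiently large absolute constants.

**Theorem 2.** *If $L\ge L_0$, then for every algorithm there is a rotation instance on which*
$$\mathrm{Regret}_T\ge(K-1)\Big(\frac L\pi-C\sqrt L\Big).$$

The proofs are in Sections 6.2 and 6.3. Like the Kullback–Leibler divergence, $D$ describes an asymmetric test. A poor arm needs to be recognized with probability close to one, whereas an optimal arm may be rejected only with probability about $1/T$.

## 4. Algorithms for MAB with Quantum Oracles

Both algorithms use inexpensive estimates to choose the corruption functions. They then use the corrupted feedback to decide which arms to discard.

### 4.1 Choosing the Corruption Functions

The main construction attains the exponent $D$ with a monotone polynomial. Its error term is uniform in the position and the size of the gap, as the minimax result requires.

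**Lemma 2.** *Let $0\le x<y\le1$, $\Delta=y-x$, $0<\eta\le1/4$ and $\Lambda\ge1/\eta$. There is a decreasing polynomial $g_{x,y}:[0,1]\to[0,1]$ such that*
$$g_{x,y}(x)\ge1-\Lambda^{-10},\qquad g_{x,y}(y)\le e^{-\Lambda},$$
$$\deg g_{x,y}\le\frac{\Lambda}{D(x+\eta\Delta,\;y-\eta\Delta)}+\frac{C\log\Lambda}{\eta\Delta}.$$

The estimates come from amplitude estimation.

**Fact 1.** *For $\varepsilon\in(0,1]$, a procedure $\mathrm{Est}(a,\varepsilon)$ using $O(1/\varepsilon)$ pulls returns $\hat\mu\in[0,1]$ with $\mathbb E|\hat\mu-\mu_a|\le\varepsilon$.*

To see this, reduce to a projector as in Appendix I. Brassard et al. (2002, Theorem 12) give an estimate in $[0,1]$ that uses $O(M)$ calls. For each integer $k\ge2$, its error is at most $2\pi k\sigma(\mu_a)/M+\pi^2k^2/M^2$ with probability at least $1-1/(2(k-1))$. Since errors never exceed one, this bound can be replaced by $2\pi k/M$. The median of three runs violates it with probability at most $3/(4(k-1)^2)$. Summing over $k$ gives an expected error of $O(1/M)$.

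> **Algorithm 1: Challenge**
>
> **Input:** a set of arms $A$, a leader $b\in A$, estimates $\hat\mu_a\in[0,1]$, a scale $\varepsilon>0$, and the parameters $\eta,\Lambda$ of Lemma 2.
>
> 1. Set $y=\hat\mu_b-2\eta\varepsilon$, $x_a=\hat\mu_a+\eta\varepsilon$, and $S=\{a\in A:y-x_a\ge\varepsilon\}$. If $S$ is empty, stop.
> 2. Obtain one feedback from $b$ with corruption function $t\mapsto g_{1-y-\eta\varepsilon,\,1-y}(1-t)$.
> 3. Obtain one feedback from each $a\in S$ with corruption function $g_{x_a,y}$.
> 4. Declare $a\in S$ *beaten* if its feedback and that of $b$ both equal 1.

The leader never belongs to $S$, so it is never beaten.

### 4.2 Quantum Elimination with Corrupted Feedback (QE-CF)

To avoid a factor $\log K$, we choose the leader by a knockout tournament, in the spirit of median elimination (Even-Dar, Mannor and Mansour, 2006).

> **Algorithm 2: QE-CF**
>
> **Parameters:** horizon $T$, $\eta=L^{-1/6}$, $R=\lceil\log_2(T/K)\rceil$, $\Lambda=L+\log R$.
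>
> Start with $A_1=\{1,\dots,K\}$. For $r=1,\dots,R$, set $\varepsilon_r=2^{-r}$ and do the following.
>
> 1. Hold a tournament on $A_r$. In stage $j=1,2,\dots$, pair the remaining arms, with at most one bye. Run $\mathrm{Est}(a,\eta^2\varepsilon_r/(4j^2))$ on each paired arm, and advance the arm with the larger estimate, breaking ties arbitrarily. Call the winner $b_r$.
> 2. Compute $\hat\mu_a=\mathrm{Est}(a,\eta^2\varepsilon_r)$ for all $a\in A_r$.
> 3. Run Challenge on $A_r$ with leader $b_r$ and scale $\varepsilon_r$. Remove the beaten arms to obtain $A_{r+1}$.
>
> Then keep pulling $b_R$. Stop as soon as $T$ pulls have been made.

If $L<L_0$, or if the algorithm is given a single arm, it pulls an arbitrary arm. Its regret is then $O(K)$.

**Theorem 3.** *If $L\ge L_0$, then on every instance with rewards in $[0,1]$, QE-CF satisfies*
$$\mathrm{Regret}_T\le\sum_{a:\Delta_a>0}\frac{\Delta_a\,L}{D(\mu_a+5\eta\Delta_a,\;\mu_1-5\eta\Delta_a)}+CKL^{5/6}\log L .$$

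### 4.3 An Anytime Algorithm (AQE-CF)

When the horizon is unknown, evidence from successive challenges is accumulated.

> **Algorithm 3: AQE-CF**
>
> In epoch $j=1,2,\dots$, set $\eta_j=\varepsilon_j=j^{-1/4}/4$ and $\Lambda_j=2j+2\sqrt j$.
>
> 1. For each arm, let $\hat\mu_a$ be the median of $O(\log(j+1))$ runs of $\mathrm{Est}(a,\eta_j\varepsilon_j/4)$. Use enough runs that $\mathbb P(|\hat\mu_a-\mu_a|>\eta_j\varepsilon_j)\le j^{-10}$.
> 2. Run Challenge on all arms, with parameters $\varepsilon_j,\eta_j,\Lambda_j$ and a leader maximizing $\hat\mu_a$.
> 3. *Suspend*, for this epoch, the arms that were beaten in every epoch $i\in[\sqrt j,j]$. Run QE-CF on the other arms with horizon $\lceil e^{j^2}\rceil$.

**Theorem 4.** *On every instance with rewards in $[0,1]$, AQE-CF satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{D(\mu_a,\mu_1)}.$$

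## 5. Corrupted Feedback to Attain the Exact Regret

Let $\mathrm{Regret}^*_{K,T}$ be the minimax regret over any class of instances with rewards in $[0,1]$ that contains the rotation instances. This covers the bounded-reward model of Wan et al. (2023) and Liu et al. (2026).

**Corollary 1.** *For all $K\ge2$ and $L\ge L_0$,*
$$\frac L\pi-C\sqrt L\;\le\;\frac{\mathrm{Regret}^*_{K,T}}{K-1}\;\le\;\frac L\pi+CL^{5/6}\log L .$$

The lower bound is Theorem 2. For the upper bound, (2) shows that each summand in Theorem 3 is at most $L/(\pi(1-10\eta))$. Corollary 1 sharpens the $\Theta(K\log(1+T/K))$ bound of Liu et al. (2026) to an asymptotic equality.

Theorems 1, 3 and 4, together with the continuity of $1/D$, give the problem-dependent counterpart.

**Corollary 2.** *On every Bernoulli instance, QE-CF and AQE-CF satisfy*
$$\lim_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{D(\mu_a,\mu_1)},$$
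*and no uniformly efficient algorithm has a smaller limit inferior.*

As $\mu_a\uparrow\mu_1\in(0,1)$, the classical coefficient $\Delta_a/d(\mu_a,\mu_1)$ diverges like $2\mu_1(1-\mu_1)/\Delta_a$. By (2), the quantum coefficient converges to $\frac2\pi\sqrt{\mu_1(1-\mu_1)}$. The minimax constant is thus approached by nearly tied arms with means close to $1/2$.

The two corollaries differ in scope. Corollary 1 holds whether or not the amplitudes of $O_a|0\rangle$ are promised to be nonnegative. The optimality statement in Corollary 2 concerns algorithms that are efficient for all oracles, because the proof of Theorem 1 uses amplitudes of both signs. A promise on the signs may allow a smaller problem-dependent constant.

## 6. Elements of Proofs

### 6.1 Polynomials and a potential on two intervals

The first ingredient is the polynomial method of Beals et al. (2001). We use it in trigonometric form, as do Mande and de Wolf (2023) and Liu et al. (2026).

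**Lemma 3.** *Fix an algorithm, a horizon, and all oracles except that of arm $a$. Let the latter be a unitary $O(\theta)$ whose entries are trigonometric polynomials of degree at most one in $\theta\in\mathbb R$. Then $p(\theta)=\mathbb P_\theta(N_a(T)\le n)$ is a trigonometric polynomial of degree at most $2n$.*

*Proof.* Express all operations of the learner through Kraus operators, and fix a sequence of outcomes and Kraus indices. This sequence determines the arms pulled. If it contains at most $n$ pulls of $a$, the entries of the unnormalized final vector have degree at most $n$. The function $p$ is the sum of the squared norms of these vectors. ∎

The second ingredient replaces the Remez inequality by a bound with the sharp exponent. Fix $0\le x<y<1$. Let $E=[0,x]\cup[y,1]$, or $E=[y,1]$ if $x=0$. Let
$$\Phi(\zeta)=\sqrt{\frac{\zeta-x}{\zeta(\zeta-y)(\zeta-1)}}$$
be the branch that is analytic outside $E$ and satisfies $\zeta\Phi(\zeta)\to1$ at infinity. It equals $-|\Phi|$ on $(x,y)$, and its boundary value from above is $-i|\Phi|$ in the interior of $E$. Cauchy's formula gives
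$$\Phi(\zeta)=\int_E\frac{\rho(ds)}{\zeta-s},\qquad\rho(ds)=\frac{|\Phi(s)|}{\pi}\,ds .$$
The behavior at infinity shows that $\rho$ is a probability measure on $E$. Define
$$U(\zeta)=\int\log|\zeta-s|\,\rho(ds)-\int\log|x-s|\,\rho(ds).$$

The density of $\rho$ belongs to $L^{3/2}(E)$, so $U$ is continuous on $\mathbb C$. Outside $E$ it is harmonic, with $|\nabla U|=|\Phi|$ and horizontal derivative $\operatorname{Re}\Phi$. The singularities of $\Phi$ are integrable, so integrating along horizontal lines that approach the real axis yields
$$U=0\ \text{ on }[0,x],\qquad U(z)=-\int_x^z|\Phi|\ \text{ for }z\in[x,y],\qquad U=-D(x,y)\ \text{ on }[y,1]. \tag{3}$$

**Lemma 4.** *Let $z\in[x,y]\setminus E$. There is a probability measure $\omega$ on $E$, with $\omega([y,1])>0$, such that every polynomial $P:[0,1]\to[0,1]$ of degree at most $n$ satisfies*
$$\log P(z)\le nU(z)+\int_{[y,1]}\big(\log P+nD(x,y)\big)\,d\omega .$$

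*Proof.* Let $\omega$ be the harmonic measure at $z$ of the complement of $E$ in the Riemann sphere. It gives positive mass to the interval $[y,1]$. Assume $P\not\equiv0$. The function $\log|P|-nU$ is subharmonic outside $E$ and bounded above near infinity, so it extends subharmonically to infinity. It is also upper semicontinuous on $\mathbb C$. Its value at $z$ is therefore at most its integral against $\omega$ (see Ransford, 1995, Chapter 4). By (3), the integral over $[0,x]$ is nonpositive, and the integral over $[y,1]$ is the one displayed. ∎

### 6.2 Proof of Theorem 1

There is nothing to prove if $\mu_1=1$. Otherwise, fix a suboptimal arm $a$ and write
$$O_a|0\rangle=\cos\theta_a\,\phi_0+\sin\theta_a\,\phi_1,$$
where $\phi_0,\phi_1$ are unit vectors in the kernel and the range of $\Pi$. Let $O(\theta)$ be $O_a$ followed by the rotation of angle $\theta-\theta_a$ in their plane. Then $O(\theta)$ has mean $\sin^2\theta$, and $O(\theta_a)=O_a$.

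Choose $y\in(\mu_1,1)$ and $x\in[0,\mu_a)$, taking $x=0$ if $\mu_a=0$. For $\psi\in(0,1)$, set
$$n_T=\lfloor(1-\psi)\log T/D(x,y)\rfloor,\qquad p_T(\theta)=\mathbb P_\theta(N_a(T)\le n_T).$$
The average of $p_T$ over the four angles $\pm\theta$ and $\pi\pm\theta$ is even and $\pi$-periodic. By Lemma 3, it equals $P_T(\sin^2\theta)$ for a polynomial $P_T:[0,1]\to[0,1]$ of degree at most $n_T$.

If $\sin^2\theta=s\in[y,1]$, every pull of another arm costs at least $s-\mu_1$. Hence, for large $T$,
$$p_T(\theta)\le\frac{\mathrm{Regret}_T(\theta)}{(s-\mu_1)(T-n_T)}.$$
Uniform efficiency gives $\limsup_T\log P_T(s)/\log T\le-1$ for each $s\in[y,1]$.

Apply Lemma 4 at $z=\mu_a$, where $U(z)\le0$. Since $\log P_T\le0$, the reverse Fatou lemma gives
$$\limsup_{T\to\infty}\frac{\log P_T(\mu_a)}{\log T}\le-\psi\,\omega([y,1])<0 .$$
Thus $p_T(\theta_a)\le4P_T(\mu_a)\to0$, and
$$\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\ge\frac{1-\psi}{D(x,y)}.$$
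Let $\psi\to0$, $x\to\mu_a$ and $y\to\mu_1$. Multiplying by $\Delta_a$ and summing over the arms proves the theorem. ∎

### 6.3 Proof of Theorem 2

We may assume that the regret is at most $KL$ on every rotation instance. Let $\delta=L^{-1/2}$. Give arm 1 the angle $\pi/4$ and every other arm the angle $\pi/4-\delta$. The gaps equal $\frac12\sin2\delta=\delta(1-O(\delta^2))$.

Fix $a\ne1$. Let $\theta_c$ be the midpoint of $I=[\pi/4+\delta^2,\pi/2]$, and define $s(\theta)=\cos^2((\theta-\theta_c)/2)$. Put
$$x=s(\pi/4-\delta-\delta^2),\qquad z=s(\pi/4-\delta),\qquad y=s(\pi/4+\delta^2).$$
Then $x<z<y$ and $s(I)=[y,1]$. These three points tend to $\cos^2(\pi/16)\in(0,1)$ as $\delta\to0$, and $s'=\sigma(s)$ between the corresponding angles. Equations (2) and (3) therefore give
$$D(x,y)=\frac{\pi\delta}2(1+O(\delta)),\qquad-U(z)\ge\frac{(z-x)^{3/2}}{\sqrt{y-x}}=\Omega(\delta^{5/2}).$$

Set $\Lambda=L-\log(4L^2)$ and $n=\lfloor\Lambda/(2D(x,y))\rfloor$. Then $n=\Theta(L^{3/2})$, so $n\le T/2$. Let $p(\theta)=\mathbb P_\theta(N_a(T)\le n)$, where only the angle of arm $a$ varies. For $\theta\in I$, all other arms have gap at least $\delta^2/2$. Consequently
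$$p(\theta)\le\frac{KL}{(\delta^2/2)(T/2)}=e^{-\Lambda}.$$

By Lemma 3, $\frac12(p(\theta)+p(2\theta_c-\theta))=P(s(\theta))$ for a polynomial $P:[0,1]\to[0,1]$ of degree at most $2n$. On $[y,1]$ we have $\log P+2nD(x,y)\le0$. Lemma 4 then yields
$$p(\pi/4-\delta)\le2P(z)\le2e^{2nU(z)}\le2e^{-\Omega(L^{1/4})}.$$
On the original instance, it follows that
$$\Delta_a\mathbb E[N_a(T)]\ge\Delta_a(n+1)\big(1-2e^{-\Omega(L^{1/4})}\big)\ge\frac\Lambda\pi(1-O(\delta))=\frac L\pi-O(\sqrt L).$$
All implied constants are absolute. Summing over $a\ne1$ concludes the proof. ∎

### 6.4 Proof outline for Theorems 3 and 4

To construct $g_{x,y}$, we place the zeros of a polynomial at the quantiles of $\rho$, a standard device in weighted approximation (Saff and Totik, 1997). Its modulus then follows the two levels in (3). We measure the discretization error relative to a point inside the gap, which avoids losing a factor $\log(1/\Delta)$. A factor of low degree absorbs this error. Squaring and integrating produces a monotone corruption function (Appendix II).

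With high probability, QE-CF tests a suboptimal arm at most once, at a scale comparable to its gap and with nearly correct thresholds. This test accounts for the leading term. Inaccurate estimates can waste pulls, but they do not weaken the bound on the probability of removing arm 1 (Appendix III). AQE-CF spreads the same amount of evidence over its epochs (Appendix IV).

## 7. Conclusion

Choosing a monotone corruption function for each arm is an asymptotically optimal way to use quantum reward oracles. It gives the minimax constant $1/\pi$ for bounded rewards, and the problem-dependent constant $\sum_a\Delta_a/D(\mu_a,\mu_1)$ for arbitrary Bernoulli oracles. The algorithms keep no quantum state between feedbacks or estimates, so longer-lived quantum memory improves neither constant.

The results are asymptotic, and the threshold $L_0$ provided by our proofs is large. The second-order term in Corollary 1 remains undetermined. So does the optimal problem-dependent constant for non-Bernoulli rewards, for which Theorem 4 gives only an upper bound.

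## Appendix I. Proof of Lemma 1

Append a qubit, and follow $O_a$ by a known unitary that maps $v\otimes|0\rangle$ to $\sqrt{I-Y}\,v\otimes|0\rangle+\sqrt Y\,v\otimes|1\rangle$. Call the resulting oracle $O$, and let $\Pi$ project onto the value 1 of the new qubit. One call to $O$ or $O^\dagger$ costs one pull.

Let $e_0$ be the initial vector. Write $Oe_0=\cos\theta\,\phi_0+\sin\theta\,\phi_1$, with unit vectors $\phi_0,\phi_1$ in the kernel and the range of $\Pi$, and $\sin^2\theta=\mu_a$. Put
$$e_1=O^\dagger(-\sin\theta\,\phi_0+\cos\theta\,\phi_1).$$
In the bases $(e_0,e_1)$ and $(\phi_0,\phi_1)$, the maps $O$ and $O^\dagger$ are rotations by $\theta$ and $-\theta$. The known reflections $2e_0e_0^\dagger-I$ and $I-2\Pi$ act as $\operatorname{diag}(1,-1)$ on the respective planes. Surrounding a call by these reflections reverses its angle.

Now alternate calls to $O$ and $O^\dagger$, and control only the reflections by an extra qubit. Each pull can then rotate by $\theta$ when the control is 0, and by $-\theta$ when it is 1. The initial vector is an equal superposition of the two orthogonal eigenvectors common to all plane rotations. On these two branches, a pull acts on the control, up to a phase, as $\operatorname{diag}(z,1)$ with $z=e^{\pm2i\theta}$.

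By the Fejér–Riesz theorem, there are complex polynomials $P,Q$ of degree at most $n$ such that, for all real $\theta$,
$$|P(e^{2i\theta})|^2=g(\sin^2\theta),\qquad|Q(e^{2i\theta})|^2=1-g(\sin^2\theta).$$
The vector $V(z)=(P(z),Q(z))^\top=\sum_kV_kz^k$ has unit norm on the unit circle. If $n\ge1$, the coefficient of $z^n$ in $\|V\|^2$ vanishes, so $V_0\perp V_n$. Choose a unitary $W_n$ such that $W_n^\dagger V_0$ has zero first coordinate and $W_n^\dagger V_n$ has zero second coordinate. Then $V=W_n\operatorname{diag}(z,1)\widetilde V$, where $\widetilde V$ has degree at most $n-1$ and unit norm on the circle.

By induction, $V(z)$ is prepared by $n$ pulls interleaved with known one-qubit gates. Measure the control and report 1 on the first basis vector. The two branches are orthogonal, so this happens with probability
$$\tfrac12|P(e^{2i\theta})|^2+\tfrac12|P(e^{-2i\theta})|^2=g(\mu_a).\qquad∎$$

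## Appendix II. Proof of Lemma 2

Let $x'=x+\eta\Delta$, $y'=y-\eta\Delta$ and $w=y'-x'\in[\Delta/2,\Delta]$. Use the objects $E,\Phi,\rho,U$ of Section 6.1 for the pair $(x',y')$. Write
$$D=D(x',y'),\qquad\sigma_0=\sigma(y'),\qquad m=\Big\lceil\frac\Lambda{2D}\Big\rceil,\qquad\kappa(t)=2+\frac{|t-x'|}\Delta .$$
Note that $\Lambda\ge4$ and $(1-x')/(1-y')\le1/\eta\le\Lambda$. Hence $\sigma\le\sigma_0\sqrt\Lambda$ on $[x',y']$. Also $\sigma_0^2\ge\eta\Delta^2/2$. By (2),
$$m\le\Big(\frac2\pi\Lambda^{3/2}+\sqrt{2\Lambda}\Big)\frac{\sigma_0}\Delta\le\frac{\Lambda^2\sigma_0}\Delta. \tag{4}$$

**Step 1: two estimates on the potential.** Let $t\in[0,1]$, $\kappa=\kappa(t)$, and $\zeta=t+iv$ with $0<v\le\Delta$. Partial fractions give
$$\Phi(\zeta)^2=-\frac{x'/y'}{\zeta}-\frac{w/\sigma_0^2}{\zeta-y'}+\frac{(1-x')/(1-y')}{\zeta-1}.$$
Both $y'/|\zeta|$ and $(1-y')/|\zeta-1|$ are at most $1+|t-y'|/v\le\kappa\Delta/v$. Since $\sigma_0^2\le\min(y',1-y')$, we obtain
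$$|\Phi(\zeta)|^2\le\frac{2\Lambda\kappa\Delta}{\sigma_0^2v}.$$
Integrating $|\Phi|$ up to the height $h=\Delta/(\Lambda^5\kappa)$, and using (4), gives
$$mU(t+ih)\le mU(t)+3. \tag{5}$$

Next, let $\gamma=\Delta/\Lambda^4$ and $J=[x'+\gamma,x'+2\gamma]$. For $u\in[x',x'+2\gamma]$ we have
$$\frac{u-x'}u\le\frac w{y'},\qquad y'-u\ge\frac w2,\qquad1-u\ge1-y'.$$
Thus $|\Phi(u)|^2\le2/\sigma_0^2$. By (3) and (4),
$$mU(z)\ge-1\qquad(z\in J). \tag{6}$$

**Step 2: discretization.** Let $s_j\in E$ be the quantile of $\rho$ of order $j/m$, and set $q(t)=\prod_{j=1}^m(t-s_j)$. Fix $t\in[0,1]$ and $z\in J$. With $\zeta=t+ih$, define
$$f(s)=\log\frac{|\zeta-s|}{|z-s|}\qquad(s\in E).$$
We have $|\zeta-z|\le\kappa\Delta$, $|\zeta-s|\ge h$ and $|z-s|\ge\gamma$. Therefore
$$\max_Ef-\min_Ef\le\log\big[(1+\kappa\Delta/\gamma)(1+\kappa\Delta/h)\big]\le\log(\Lambda^{10}\kappa^3).$$

Moreover, $e^{2f(s)}=|1-(\zeta-z)/(s-z)|^2$ is a convex quadratic in $1/(s-z)$. So $f$ has at most two monotone pieces on each interval of $E$. Its total variation on $E$, including the jump between the intervals, is at most $5\log(\Lambda^{10}\kappa^3)$. Comparing $f(s_j)$ with the average of $f$ over the $j$-th quantile cell gives
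$$\sum_jf(s_j)\le m\int f\,d\rho+5\log(\Lambda^{10}\kappa^3).$$

The left side is $\log|q(\zeta)/q(z)|$, and the integral is $U(\zeta)-U(z)$. Since the zeros of $q$ are real, $|q(t)|\le|q(\zeta)|$. Together with (5) and (6), this proves
$$q(t)^2\le e^8\Lambda^{100}\kappa(t)^{30}e^{2mU(t)}q(z)^2. \tag{7}$$

**Step 3: localization.** Let $N$ be the smallest odd integer with $N\ge6/(\eta\Delta)$, so that $N\le7/(\eta\Delta)$. With $C_N$ the Chebyshev polynomial of degree $N$, define the polynomial
$$B(t)=\frac{2C_N(t-x')}{N(t-x')}.$$
Recall that $|C_N(u)|=|\sin(N\arcsin u)|$ for $|u|\le1$.

On $J$ we have $N|t-x'|\le14/\Lambda^3\le1$, so $|B|\ge4/\pi\ge1$. On $[0,x]\cup[y,1]$ we have $|t-x'|\ge\eta\Delta$, so
$$|B(t)|\le\frac{\eta\Delta}{3|t-x'|}\le\frac1{\kappa(t)}.$$

Let $\ell$ be the smallest integer with $2^{2\ell-32}\ge e^8\Lambda^{114}$, and put $k=q^2B^{2\ell}$. Since $\kappa\ge2$, inequality (7) implies
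$$k(t)\le\Lambda^{-14}\kappa(t)^{-2}e^{2mU(t)}\min_Jk\qquad(t\in[0,x]\cup[y,1]). \tag{8}$$

**Step 4: integration.** Define
$$g_{x,y}(t)=\int_t^1k\Big/\int_0^1k .$$
This is a decreasing polynomial from $[0,1]$ onto $[0,1]$. We have $\int_{\mathbb R}\kappa^{-2}=\Delta$ and $\int_0^1k\ge\gamma\min_Jk$. Equations (3) and (8) therefore give
$$1-g_{x,y}(x)\le\Lambda^{-10},\qquad g_{x,y}(y)\le\Lambda^{-10}e^{-2mD}\le e^{-\Lambda}.$$
Finally, $\ell=O(\log\Lambda)$, so
$$\deg g_{x,y}=2m+2\ell(N-1)+1\le\frac\Lambda D+\frac{C\log\Lambda}{\eta\Delta}.\qquad∎$$

## Appendix III. Proof of Theorem 3

Call the input of Challenge *accurate for $a$* if $|\hat\mu_a-\mu_a|$, $|\hat\mu_b-\mu_b|$ and $\Delta_b$ are all at most $\eta\varepsilon$.

**Lemma 5.** *Conditionally on any input, arm 1 is beaten with probability at most $e^{-\Lambda}$. If $\eta\le1/20$ and the input is accurate for $a\in A$, then:*

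1. *$\Delta_a\ge2\varepsilon$ implies $a\in S$, and $a\in S$ implies $\Delta_a\ge\varepsilon$.*
2. *If $a\in S$, then $a$ is beaten with probability at least $1-2\Lambda^{-10}$, and*
$$\deg g_{x_a,y}\le\frac\Lambda{D_a}+\frac{2C\log\Lambda}{\eta\Delta_a},\qquad\text{where }D_a:=D(\mu_a+5\eta\Delta_a,\ \mu_1-5\eta\Delta_a).$$

*Proof.* Suppose $1\in S$. If $\mu_1\ge y$, its feedback has mean at most $e^{-\Lambda}$. Otherwise $\mu_b<y$, and the same bound holds for the leader's feedback.

Accuracy gives
$$\mu_a\le x_a\le\mu_a+2\eta\varepsilon,\qquad\mu_1-4\eta\varepsilon\le y\le\mu_b-\eta\varepsilon.$$
Thus $w=y-x_a$ lies in $[\Delta_a-6\eta\varepsilon,\Delta_a]$, which proves the first item.

If $a\in S$, both feedbacks have mean at least $1-\Lambda^{-10}$. Furthermore, $w\ge\Delta_a/2$, $x_a+\eta w\le\mu_a+5\eta\Delta_a$ and $y-\eta w\ge\mu_1-5\eta\Delta_a$. Lemma 2 and the monotonicity of $D$ give the degree bound. ∎

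We analyze the run in which all $R$ phases are completed and $b_R$ is then pulled $T$ times. The actual run is a prefix of it. Implied constants in this appendix are absolute. For $L\ge L_0$ we have $3\eta+2\Lambda^{-10}\le1/8$. By Lemma 2 and (2), every corruption function used also satisfies
$$\deg g_{x,y}\le L/(y-x). \tag{9}$$

**Quality of the leader.** In one tournament stage, the largest remaining mean decreases by at most the sum of the two estimation errors in the match of a best remaining arm. Let $G_r=\{1\in A_r\}$. Conditionally on any history before phase $r$ in which $G_r$ holds,
$$\mathbb E[\Delta_{b_r}]\le\sum_{j\ge1}\frac{\eta^2\varepsilon_r}{2j^2}\le\eta^2\varepsilon_r. \tag{10}$$
By Markov's inequality, the input of Challenge is inaccurate for a given $a\in A_r$ with conditional probability at most $3\eta$.

**Decomposition.** Let $Z_r$ be the sum of the gaps of the pulls made in phase $r$. The events $G_r$ decrease with $r$, so
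$$\mathrm{Regret}_T\le T\,\mathbb P(G_R^c)+T\,\mathbb E[\mathbf 1_{G_R}\Delta_{b_R}]+\sum_r\mathbb E[\mathbf 1_{G_r}Z_r].$$
The first term is at most $TRe^{-\Lambda}=K$ by Lemma 5. The second is at most $K$ by (10).

**Survival of a suboptimal arm.** For $\Delta_a>0$, put $p_{a,r}=\mathbb P(1,a\in A_r)$, and let $r_a$ be the smallest integer with $2^{-r_a}\le\Delta_a/2$. Then $\Delta_a/\varepsilon_r\le4\cdot2^{r-r_a}$. Lemma 5 gives $p_{a,r+1}\le p_{a,r}/8$ for $r\ge r_a$. Hence
$$p_{a,r}\,(\Delta_a/\varepsilon_r)^i\le16\cdot2^{-|r-r_a|}\qquad(i=1,2). \tag{11}$$
The right side sums to at most 48 over $r$. We now split $\sum_r\mathbb E[\mathbf 1_{G_r}Z_r]$ into four parts.

*(a) Tests with accurate input.* Each such test of $a\in S$ removes $a$ with conditional probability at least $1-2\Lambda^{-10}$. An arm is removed at most once, so the expected number of these tests is at most $(1-2\Lambda^{-10})^{-1}$. By (2), $\Delta_a/D_a\le1$. Lemma 5 therefore bounds the contribution of arm $a$ by
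$$\Delta_aL/D_a+O(\eta^{-1}\log L).$$

*(b) Tests with inaccurate input.* By (9), a test of $a\in S$ takes at most $L/\varepsilon_r$ pulls. By (11), arm $a$ contributes at most
$$\sum_r3\eta\,p_{a,r}\,\Delta_aL/\varepsilon_r=O(\eta L).$$

*(c) Tests of the leader.* By (9), such a test takes at most $L/(\eta\varepsilon_r)$ pulls. Equations (10) and (11) give
$$\frac{\mathbb E[\mathbf 1_{G_r}\Delta_{b_r}]}{\varepsilon_r}\le\min\Big\{\eta^2,\sum_{a:\Delta_a>0}\frac{p_{a,r}\Delta_a}{\varepsilon_r}\Big\}\le\sum_{a:\Delta_a>0}\min\{\eta^2,\,16\cdot2^{-|r-r_a|}\}.$$
The sum over $r$ is $O(K\eta^2\log(1/\eta))$. These tests thus contribute $O(K\eta L\log L)$.

*(d) Estimates.* Let $V_r=\sum_{a\in A_r}(\Delta_a/\varepsilon_r)^2$. At most $4K2^{-j}$ arms play in tournament stage $j$, and each is pulled $O(j^2/(\eta^2\varepsilon_r))$ times. By the Cauchy–Schwarz inequality, this stage costs $O(j^22^{-j/2}\eta^{-2}\sqrt{KV_r})$.

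The whole tournament and step 2 therefore cost $O(\eta^{-2}\sqrt{KV_r})$. By (11), $\sum_r\mathbb E[\mathbf 1_{G_r}V_r]\le48K$. A second application of Cauchy–Schwarz bounds the total contribution by $O(\eta^{-2}K\sqrt R)$.

Since $\eta=L^{-1/6}$ and $R=O(L)$, all terms other than $\sum_a\Delta_aL/D_a$ add up to $O(KL^{5/6}\log L)$. ∎

## Appendix IV. Proof of Theorem 4

Here, implied constants may depend on the instance. At most $J=\lfloor\sqrt{\log T}\rfloor+1$ epochs have started by time $T$.

**Estimates and challenges.** The estimates of epoch $j$ use $O(\sqrt j\log(j+1))$ pulls, for a total of $o(J^2)$.

With probability at least $1-Kj^{-10}$, they all have error at most $\eta_j\varepsilon_j$. On this event, for large $j$, the leader is optimal and the input is accurate for every arm. By Lemma 5, $S$ is then exactly the set of suboptimal arms. By the continuity of $1/D$, each $a\in S$ is pulled at most
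$$2j\Big(\frac1{D(\mu_a,\mu_1)}+o(1)\Big)$$
times in the challenge. Outside this event, Lemma 2 and (2) bound the length of the challenge by $O(j^2)$, so its expected cost is summable over $j$.

Steps 1 and 2 thus contribute at most
$$J^2\Big(\sum_{a:\Delta_a>0}\frac{\Delta_a}{D(\mu_a,\mu_1)}+o(1)\Big).$$

**Runs of QE-CF.** Applying Lemma 5 conditionally in successive epochs shows that, for large $j$, arm 1 is suspended in epoch $j$ with probability at most
$$\exp\Big(-\sum_{\sqrt j\le i\le j}\Lambda_i\Big)\le e^{-j^2-j}.$$
The run has length $\lceil e^{j^2}\rceil$, so the expected cost of these suspensions is summable.

If arm 1 is not suspended, the run incurs regret only when some suboptimal arm is not suspended either. A suboptimal arm fails to be beaten in epoch $i$ with probability $O(i^{-10})$. It therefore escapes suspension in epoch $j$ with probability
$$\sum_{i\ge\sqrt j}O(i^{-10})=O(j^{-9/2}).$$
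In that case, Theorem 3 and (2) bound the conditional expected regret of the run by $O(j^2)$. These costs are summable too.

Step 3 contributes $O(1)$ in total. Since $J^2=(1+o(1))\log T$, the theorem follows. ∎
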